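# ARCHETYPES FROM UNLABELLED SPURIOUS STATES: AN EXACT INVERSION OF THE MAJORITY RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spurious state of the Hopfield model is the site by site majority of an odd number $L$ of archetypes. Recent work reads it as a multi-label code, using a machine built from isolated, labelled examples. We show that the archetypes can be recovered from the superpositions alone. The starting point is that the law of the majority of $L$ independent, identically distributed binary vectors determines the law of one vector. Suppose then that the constituents are noisy examples of quality $r$, drawn uniformly with replacement and with random signs from $K$ archetypes on $N$ neurons, with $K$, $r$ and the odd order $L\ge3$ known. Arbitrary archetypes, however correlated or numerous, are recovered exactly, up to order and signs, from $O(r^{-4}K^{\gamma}\ln NK)$ superpositions. Here $\gamma=2\log_2(1/(rc_L))$ and $c_L$ is the classical overlap of a mixture with a constituent. The algorithm is polynomial for fixed $L$ and $r$, and no method has a smaller worst-case exponent. For independent Rademacher archetypes with $C\ln N\le K\le N^{\omega}$, at fixed $\omega$ and $r$, we also treat mixtures of distinct, unsigned constituents. Recovery is then polynomial in $N$ for every odd $L$ up to a small constant fraction of $K$. This includes orders at which the labels of a single state cannot be decoded even with the archetypes in hand.

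## 1 INTRODUCTION

A Hopfield network (Hopfield, 1982) that stores a few random patterns also stores their odd majority mixtures (Amit et al., 1985). Anonymous (2027) proposed to use these spurious states as composite signals, and showed how the dual restricted Boltzmann machine names their constituents. The weights of that machine are class averages, so someone must first supply isolated examples of each archetype with their labels. Its theory concerns a bounded number of independent archetypes. Its experiments meet both limitations: the archetypes of a hyperspectral scene are strongly correlated, and recorded music comes with partial labels and no isolated sources.

This leaves a prior question. If the learner only ever sees superpositions, and is never told what they contain, are the archetypes still in the data? A majority vote discards most of its input, and when $L$ is large the central limit theorem seems to leave nothing but pair correlations. We show that, for independently drawn constituents, the vote loses nothing at the level of probability laws. We then determine the exponent of the number of observations needed to undo it.

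Three lines of work come close to this question.

- In the Hopfield literature, modular networks disentangle a given mixture (Agliari et al., 2025; 2026), but they are handed the Hebbian couplings of the patterns.
- Dictionary learning, the problem behind the superposition hypothesis (Elhage et al., 2022), recovers unknown atoms from their *linear* combinations, under assumptions of full rank, incoherence, conditioning or randomness (Spielman et al., 2012; Arora et al., 2014; Goyal et al., 2014; Barak et al., 2015; Novikov & White, 2023). Once the observations are reduced to signs, the guarantees of one-bit compressed sensing assume a known matrix (Jacques et al., 2013; Acharya et al., 2017). Algorithms for an unknown dictionary have been proposed (Zayyani et al., 2016), but we know of no exact recovery guarantee for them.
- Noisy population recovery learns arbitrary binary strings from unlabelled corrupted copies (Wigderson & Yehudayoff, 2016; De et al., 2016). This is the case $L=1$, where the law of the data is linear in the unknown law. For mixtures it is a polynomial of degree $L$.

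We make three contributions. **(i)** We prove that the majority of an odd number of i.i.d. binary vectors determines their law (Corollary 1). The proof shows that each correlation of the data responds to the corresponding Hebbian coupling through the probability of a simultaneous tie (Lemma 1). **(ii)** For constituents drawn uniformly with replacement and with random signs, and for known $K,L,r$, we give an algorithm that recovers arbitrary archetypes. A lower bound matches its sample size up to a factor $O(r^{-2}\ln NK)$ whenever $K$ is a power of four and $N\ge\log_2K+2$ (Theorem 1). **(iii)** For the queries of Anonymous (2027), with uniformly random label sets and known $K,L,r$, we recover Rademacher archetypes in polynomial time. This holds at any fixed quality and any fixed polynomial load with $K\ge C\ln N$, for orders up to a small constant fraction of $K$ (Theorem 2). All proofs are in the appendices.

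## 2 THE TASK, THE TIES AND THE INVERSION

Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^K\in\{-1,+1\}^N$ be the *archetypes*. In this section they are arbitrary, and repetitions are allowed. Fix an odd $L\ge3$ and a quality $r\in(0,1]$. A *query* is the configuration

$$\sigma_i:=\operatorname{sign}\Big(\sum_{\ell=1}^L\varepsilon_\ell\,\chi_i^\ell\,\xi_i^{\mu_\ell}\Big),\qquad \mathbb P(\chi_i^\ell=\pm1)=\frac{1\pm r}{2},\tag{1}$$

where the corruptions $\chi_i^\ell$ are independent of each other and of the labels $\mu_\ell$ and signs $\varepsilon_\ell$. We use two laws for the labels and signs.

- In the *free ensemble*, the $\mu_\ell$ are uniform on $\{1,\dots,K\}$ and the $\varepsilon_\ell$ are uniform on $\{-1,+1\}$, all independently. The signs reflect the invariance of Hebb's rule under the reversal of an archetype. A label repeats with probability at most $L^2/(2K)$.
- In the *distinct ensemble*, the labels form a uniformly random $L$-element set and every $\varepsilon_\ell=+1$. This is the query of Anonymous (2027, eq. 12), and it is the subject of Section 4.

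The learner knows $K$, $L$ and $r$, and receives $P$ independent queries and nothing else. Whether the mixtures are metastable plays no role.

**Couplings and ties.** For a set of sites $S$, write $x_S:=\prod_{i\in S}x_i$. The Hebbian couplings of all orders are

$$J_S:=\frac1K\sum_{\mu=1}^K\xi^\mu_S .\tag{2}$$

For a probability law $\nu$ on $\{-1,+1\}^N$ we need three quantities:

- its correlations $\hat\nu(S):=\mathbb E_\nu[x_S]$;
- the correlations $\Gamma_S(\nu):=\mathbb E[\sigma_S]$ of the site by site majority $\boldsymbol\sigma$ of $L$ independent draws from $\nu$;
- the *tie probability* $\tau_S(\nu)$ that the sum of $L-1$ independent draws vanishes at every site of $S$.

A free query is the majority of $L$ independent signed examples. Their law $\nu$ is *symmetric*, meaning invariant under $\boldsymbol x\mapsto-\boldsymbol x$, and it satisfies

$$\hat\nu(S)=r^{|S|}J_S\quad(|S|\text{ even}),\qquad \hat\nu(S)=0\quad(|S|\text{ odd}).\tag{3}$$

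The data give access to $\Gamma_S$, and we want $J_S$.

**Lemma 1** (Tie identity). *Let $S\neq\emptyset$, and let $\nu_0,\nu_1$ satisfy $\hat\nu_0(T)=\hat\nu_1(T)$ for every $T\subsetneq S$. With $\nu_t:=(1-t)\nu_0+t\nu_1$,*

$$\Gamma_S(\nu_1)-\Gamma_S(\nu_0)=L\,\big(\hat\nu_1(S)-\hat\nu_0(S)\big)\int_0^1\tau_S(\nu_t)\,dt .\tag{4}$$

For a single site this is the Margulis–Russo formula for the majority function (Russo, 1981). For several sites it says that the majority map is triangular in the correlations, and monotone in each one once the lower ones are fixed.

**Corollary 1** (Majority is invertible). *For every $N$ and every odd $L$, distinct probability laws on $\{-1,+1\}^N$ give distinct laws to the majority of $L$ independent draws.*

No symmetry is needed here. To turn the corollary into an algorithm we need ties to be frequent enough, whatever the archetypes. Set

$$c_L:=2^{-(L-1)}\binom{L-1}{(L-1)/2}.$$

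This is the overlap of a spurious state with each of its constituents when these are independent and unbiased (Amit et al., 1985). It is also the probability of a tie at one unbiased site.

**Lemma 2** (Independent sites tie least often). *If $\nu$ is symmetric, then $\tau_S(\nu)\ge c_L^{|S|}$ for every $S$.*

**The learning rule.** Given the lower couplings, $J_S$ can take only finitely many values. By the two lemmas, these values predict well separated values of $\Gamma_S$. We choose the one closest to the data. The choice is exact, so errors do not accumulate. Algorithm 1 of Appendix A applies this step to at most $NK$ sets, each of size at most $\log_2K+2$, and rebuilds the archetypes one site at a time.

**Theorem 1.** *Consider the free ensemble with odd $L\ge3$, quality $r\in(0,1]$ and $K\ge2$, all known to the learner, and set*

$$\gamma:=2\log_2\frac1{r\,c_L}.\tag{5}$$

*(a) For every $N$, every list of $K$ archetypes and every $\delta\in(0,1)$, Algorithm 1 returns the archetypes exactly, up to their order and the sign of each, with probability at least $1-\delta$, provided*

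$$P\ \ge\ 5\,r^{-4}K^{\gamma}\,\ln\frac{2NK}{\delta}.\tag{6}$$

*It uses a number of arithmetic operations polynomial in $N$, $P$ and $K^{\log_2L}$.*

*(b) Let $K$ be a power of four and $N\ge\log_2K+2$. There are two lists of $K$ distinct archetypes, with none in common even up to sign, such that any procedure that tells them apart with probability at least $2/3$ under each needs*

$$P\ \ge\ \tfrac1{18}\,r^{-2}K^{\gamma}.\tag{7}$$

The worst-case exponent is therefore exactly $\gamma$, for every $L$ and $r$. Without noise it equals $2$ at $L=3$ and about $2.83$ at $L=5$. For large $L$ it is $\log_2(\pi L/(2r^2))+o(1)$, whereas the number of possible mixtures has exponent $L$.

*Remark 1.* The closest earlier results are those on noisy population recovery. We take from that literature the idea that correlations of order about $\log_2K$ identify $K$ strings, and the use of parity to build hard instances (Wigderson & Yehudayoff, 2016; see also Chen & Moitra, 2019). Those results allow unknown real frequencies, while Theorem 1 allows only multiples of $1/K$. What is new here is the inversion of the majority, and the fact that Lemma 2 is sharp enough to give the optimal exponent.

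*Remark 2.* The visible law of a machine with Gaussian hidden units depends on its weights only through their pair couplings. The two lists of part (b) have the same pair couplings, so they define the same Hopfield model and the same visible law for the dual machine. Their superpositions nevertheless distinguish them.

## 3 SUPERPOSITIONS WITH UNEQUAL AMPLITUDES

Physical sources do not enter a mixture with equal strength. Keep the binary archetypes and the independent labels of the free ensemble, and replace the signs $\varepsilon_\ell$ in (1) by independent standard Gaussian amplitudes. The order $L$ may now be even. A tie becomes the event that one constituent outweighs the sum of the others. At one site its probability is

$$g_L:=\frac2\pi\arcsin L^{-1/2},$$

the constant that Anonymous (2027) obtains for additive mixtures.

**Corollary 2** (Gaussian amplitudes). *Let $L\ge2$, let $K,L,r$ be known, and set $\gamma':=2\log_2(1/(rg_L))$. With independent uniform labels and standard Gaussian amplitudes, any $K$ archetypes in $\{-1,+1\}^N$ can be recovered up to order and signs, with probability at least $1-\delta$, from $P\ge13\,r^{-4}K^{\gamma'}\ln(2NK/\delta)$ queries.*

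This is an upper bound on the sample size only. We do not claim that $\gamma'$ is optimal.

## 4 WHAT THE INVERSION GIVES ON RANDOM ARCHETYPES

In the distinct ensemble some hypothesis on the archetypes is unavoidable. At $r=1$, a site where only one archetype equals $-1$ reads $+1$ in every query, so the data cannot say which archetype it was. Adding random signs does not restore identifiability in general (Appendix C.3). For the Rademacher archetypes of the Hopfield model these obstructions disappear, and so does the growth of the exponent with $L$.

**Theorem 2.** *Fix an integer $\omega\ge1$ and $r\in(0,1]$. There are constants $\kappa,C>0$, depending only on $\omega$ and $r$, with the following property. Let the archetypes have independent Rademacher entries, let $L\ge3$ be odd, and suppose*

$$N\ge C,\qquad C\ln N\le K\le N^{\omega},\qquad L\le\kappa K.\tag{8}$$

*An algorithm that knows $K,L,r$, and uses at most $N^C$ queries of the distinct ensemble and $N^C$ arithmetic operations, returns all archetypes exactly, up to order, with probability at least $1-C/N$.*

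The algorithm recovers all couplings up to a fixed order, exactly, and then factorises them by linear algebra. The factorisation is a standard form of tensor decomposition (Bhaskara et al., 2014; Kopparty & Potukuchi, 2018). The new step is to extract exact Hebbian tensors from data that have passed through a sign. The exponent $C$ given by the proof is large, and we have not optimised it.

*Remark 3.* The archetypes can be learnt where the labels cannot be read. A decoder that sees $N$ bits identifies a uniform label set with probability at most $2^N/\binom KL$, even if it knows the archetypes. For $K=N^2$ and odd $L\in\{N,N+1\}$ this tends to zero, while Theorem 2 still applies.

## 5 CONCLUSION

When the constituents are drawn independently, the majority rule can be inverted. In the free ensemble with known parameters, arbitrary archetypes can be learnt from unlabelled superpositions, and the worst-case exponent is fixed by the overlap $rc_L$. For Rademacher archetypes in the range (8), distinct unsigned constituents also allow recovery in polynomial time, even at orders where no single query can be decoded.

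Three questions remain open. The first is whether the exponent $\gamma$ survives when the label frequencies are unknown real numbers. The second is the smallest sample size in Theorem 2 when $L$ exceeds $N$. The third is whether a gradient rule, on a machine with non-Gaussian hidden units, can perform the inversion that we carry out by matching correlations.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The ensembles are defined in Section 2, and Appendices A to C contain the algorithms and all proofs.

## A PROOFS

This appendix proves the results of Section 2. We use two facts about $c_L$:

$$c_L\le\tfrac12\quad(L\ge3),\qquad Lc_L^2\ge\tfrac2\pi .\tag{9}$$

Indeed $c_3=1/2$ and $c_{L+2}=c_L\,L/(L+1)$. Hence both $c_L$ and $Lc_L^2$ decrease, and the latter tends to $2/\pi$ by Stirling's formula.

We also use Hoeffding's inequality: the average of $P$ independent signs deviates from its mean by at least $t$ with probability at most $2e^{-Pt^2/2}$.

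### A.1 AUXILIARY RESULTS

*Proof of Lemma 1.* The expectation of $\sigma_S$ is linear in the law of each of the $L$ draws, and symmetric among them. Hence

$$\frac{d}{dt}\Gamma_S(\nu_t)=L\;\mathbb E_{\boldsymbol R}\sum_{\boldsymbol x}\big(\nu_1(\boldsymbol x)-\nu_0(\boldsymbol x)\big)\prod_{i\in S}\operatorname{sign}(x_i+R_i),$$

where $\boldsymbol R$ is the sum of $L-1$ independent draws from $\nu_t$. Each $R_i$ is even. So $\operatorname{sign}(x_i+R_i)$ equals $x_i$ if $R_i=0$, and equals $\operatorname{sign}R_i$ otherwise.

At fixed $\boldsymbol R$ the product is therefore $\pm x_T$, with $T=\{i\in S:R_i=0\}$. If $T\ne S$, the sum over $\boldsymbol x$ vanishes by hypothesis. If $T=S$, it equals $\hat\nu_1(S)-\hat\nu_0(S)$. Integrating over $t$ gives (4). □

*Proof of Corollary 1.* Let $\nu_0\ne\nu_1$, and let $S$ be minimal with $\hat\nu_0(S)\ne\hat\nu_1(S)$. The two marginals on $S$ differ at each point by $2^{-|S|}(\hat\nu_1(S)-\hat\nu_0(S))\,x_S\neq0$. Every point therefore has positive mass under at least one of them, and for $0<t<1$ the marginal of $\nu_t$ has full support. Since $L-1$ is even, $\tau_S(\nu_t)>0$. Then (4) gives $\Gamma_S(\nu_0)\ne\Gamma_S(\nu_1)$. □

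*Proof of Lemma 2.* Let $\varphi(\boldsymbol\theta):=\mathbb E_\nu\exp(\mathrm i\sum_{i\in S}\theta_ix_i)$, which is real because $\nu$ is symmetric. Let $\boldsymbol\theta$ be uniform on $[-\pi,\pi]^S$. Fourier inversion gives $\tau_S(\nu)=\mathbb E_{\boldsymbol\theta}[\varphi(\boldsymbol\theta)^{L-1}]$.

Let $\boldsymbol s$ be a vector of independent uniform signs. The coordinatewise product $\boldsymbol s\boldsymbol\theta$ has the same law as $\boldsymbol\theta$. Moreover $\mathbb E_{\boldsymbol s}\varphi(\boldsymbol s\boldsymbol\theta)=\prod_{i\in S}\cos\theta_i$, whatever $\nu$ is. The even power $u\mapsto u^{L-1}$ is convex, so Jensen's inequality gives

$$\tau_S(\nu)=\mathbb E_{\boldsymbol\theta}\mathbb E_{\boldsymbol s}\big[\varphi(\boldsymbol s\boldsymbol\theta)^{L-1}\big]\ \ge\ \mathbb E_{\boldsymbol\theta}\prod_{i\in S}\cos^{L-1}\theta_i=c_L^{|S|}.\qquad\square$$

The next lemma chooses which couplings to measure. It is the classical standard monomial basis (Möller & Buchberger, 1982), and we include the short proof.

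**Lemma 3** (Monomial basis). *Let $X\subseteq\{-1,+1\}^I$ be nonempty, with $I\subseteq\{1,\dots,N\}$. In time polynomial in $N$ and $|X|$ one can compute a family $\mathcal F$ of subsets of $I$, closed under taking subsets, such that $\{x_T:T\in\mathcal F\}$ is a basis of the real functions on $X$. Every $T\in\mathcal F$ has $|T|\le\log_2|X|$.*

*Proof.* Order the sets $T$ by the integer $\sum_{i\in T}2^i$. Keep $T$ if, on $X$, the function $x_T$ is not a linear combination of earlier monomials. The kept monomials form a basis, so $|\mathcal F|=|X|$.

Suppose $i\in T$ and $T\setminus\{i\}$ is not kept. Write $x_{T\setminus\{i\}}$ as a combination of earlier monomials $x_V$, and multiply by $x_i$. This expresses $x_T$ through the monomials $x_{V\triangle\{i\}}$, all of which precede it. So $T$ is not kept either. Hence $\mathcal F$ is closed under subsets, and $2^{|T|}\le|X|$ for $T\in\mathcal F$.

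To compute $\mathcal F$, start from $\emptyset$. The next kept set is the earliest set $T\cup\{i\}$, with $T$ already kept, whose monomial lies outside the current span. Each step has at most $N|X|$ candidates. □

### A.2 PROOF OF THEOREM 1

Reversing an archetype does not change the free ensemble, so we fix $\xi_1^\mu=+1$ for all $\mu$.

Let $U\subseteq\{2,\dots,N\}$ be nonempty, and suppose $J_V$ is known for all $V\subsetneq U$. If $J_U=j$, the number of archetypes equal to $\boldsymbol x$ on $U$ is

$$k_j(\boldsymbol x)=K2^{-|U|}\Big(\sum_{V\subsetneq U}J_Vx_V+j\,x_U\Big).\tag{10}$$

Call $j$ *admissible* if all these numbers are nonnegative integers. The true value is admissible. Admissible values lie in $[-1,1]$ and differ by multiples of $2^{|U|}/K$, so there are at most $K+1$ of them.

Each admissible $j$ defines a list of $K$ vectors on $U\cup\{1\}$, with entry $+1$ at site 1. Let $\nu^{(j)}$ be the symmetric law of the signed noisy examples of that list. Finally, let $S(U)$ be whichever of $U$ and $U\cup\{1\}$ has even size.

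> **Algorithm 1: Inversion of the majority rule**
>
> Start from $K$ copies of the empty prefix. For $n=2,\dots,N$:
>
> 1. Let $X$ be the set of distinct prefixes on sites $2,\dots,n-1$, with multiplicities $k(\boldsymbol x)$. Compute the family $\mathcal F$ of Lemma 3.
> 2. For $T\in\mathcal F$ in order of increasing size, put $U=T\cup\{n\}$ and $S=S(U)$. Set $J_U$ to the admissible $j$ for which $\Gamma_S(\nu^{(j)})$ is closest to the empirical mean of $\sigma_S$.
> 3. Solve the linear system $\sum_{\boldsymbol x\in X}w(\boldsymbol x)\,x_T=KJ_{T\cup\{n\}}$, $T\in\mathcal F$.
> 4. Extend $\frac12(k(\boldsymbol x)\pm w(\boldsymbol x))$ copies of each prefix $\boldsymbol x$ by $\pm1$.
>
> Return the $K$ strings, each preceded by $+1$.

*Proof of part (a).*

*Step 1: correct choices give the archetypes.* Suppose all earlier choices were correct. In line 2, every $J_V$ with $V\subsetneq U$ is known. If $n\notin V$, it is computed from the prefixes. If $n\in V$, it was found earlier, because $\mathcal F$ is closed under subsets.

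The system in line 3 is invertible by Lemma 3. With the correct right-hand side, its solution $w(\boldsymbol x)$ is the sum of $\xi_n^\mu$ over the archetypes with prefix $\boldsymbol x$. Line 4 then gives the correct prefixes up to site $n$.

*Step 2: the candidates are separated.* Let $j\ne j'$ be admissible, and let $S=S(U)$. An even proper subset $V$ of $S$ has $|V|\le|S|-2<|U|$, so $V\setminus\{1\}\subsetneq U$. Also $J_V=J_{V\setminus\{1\}}$. By (3), the laws $\nu^{(j)}$ and $\nu^{(j')}$ therefore have the same correlations on all proper subsets of $S$. On $S$ their correlations differ by $r^{|S|}(j-j')$.

Every convex combination of the two laws is symmetric. Lemmas 1 and 2, together with $|U|\ge|S|-1$, give

$$\big|\Gamma_S(\nu^{(j)})-\Gamma_S(\nu^{(j')})\big|\ \ge\ L(rc_L)^{|S|}\,\frac{2^{|U|}}K\ \ge\ \frac{L\,(2rc_L)^{|S|}}{2K}.$$

By Lemma 3, $|S|\le\log_2K+2$. Since $2rc_L\le1$, the last expression is at least

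$$\frac{L\,(2rc_L)^{\log_2K+2}}{2K}=2L(rc_L)^2K^{-\gamma/2}\ \ge\ \frac4\pi\,r^2K^{-\gamma/2}.\tag{11}$$

The choice in line 2 is thus correct whenever the empirical mean of $\sigma_S$ differs from its expectation by less than $t:=\frac2\pi r^2K^{-\gamma/2}$.

*Step 3: the union bound.* Consider the run in which every choice is correct. It inspects at most $NK$ sets $S$, and these depend only on the archetypes. All their empirical means have error less than $t$ except with probability at most $2NKe^{-Pt^2/2}$. Under (6) this is at most $\delta$, because $\pi^2/2<5$. On that event the actual run coincides with the correct one, by induction.

*Step 4: the cost.* There are at most $NK(K+1)$ evaluations of $\Gamma_S(\nu^{(j)})$. Each is an $L$-fold convolution of a law with $2^{|S|}$ atoms, on a grid of at most $(L+1)^{|S|}$ points. It costs $K^{O(\log L)}$ operations. The remaining work is polynomial in $N$, $K$ and $P$. □

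*Proof of part (b).* Put $s:=\log_2K+2$, which is even, and $U:=\{2,\dots,s\}$. Let $\mathcal D_\pm$ consist of all vectors that equal $+1$ outside $U$ and have $x_U=\pm1$. Each list has $2^{s-2}=K$ elements. The lists are disjoint even up to sign.

Reveal to the learner the signs $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)$ of every query, which can only help. The sites outside $U$ are functions of $\boldsymbol\varepsilon$ and of independent noise, so they carry no further information. Given $\boldsymbol\varepsilon$, the vectors $\boldsymbol y^\ell:=\varepsilon_\ell\boldsymbol\xi^{\mu_\ell}$, restricted to $U$, are independent. Since $|U|$ is odd, each is uniform subject to $y^\ell_U=\pm\varepsilon_\ell$. On any proper subset of $U$ they are uniform, so $\mathbb E[\sigma_V\mid\boldsymbol\varepsilon]=0$ for $\emptyset\ne V\subsetneq U$.

Expand the majority function as $\operatorname{sign}(z_1+\dots+z_L)=\sum_Bf(B)\,z_B$. Only sets $B$ of odd size occur, and $\sum_Bf(B)^2=1$. Also $|f(B)|\le c_L$, because flipping one vote in $B$ changes the majority with probability $c_L$. Averaging over the noise gives

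$$\mathbb E[\sigma_U\mid\boldsymbol y^1,\dots,\boldsymbol y^L]=\prod_{i\in U}\sum_{B}f(B)\,r^{|B|}\prod_{\ell\in B}y_i^\ell .$$

Expand the product and average over the $\boldsymbol y^\ell$. A term survives only if each $\ell$ is used by all sites of $U$ or by none, that is, only if all sites choose the same $B$. Hence

$$\mathbb E[\sigma_U\mid\boldsymbol\varepsilon]=\pm h(\boldsymbol\varepsilon),\qquad h(\boldsymbol\varepsilon):=\sum_B\big(f(B)r^{|B|}\big)^{s-1}\varepsilon_B .$$

By orthogonality of the monomials $\varepsilon_B$,

$$\mathbb E[h^2]\le r^{2s-2}c_L^{2s-4}\sum_Bf(B)^2=r^2K^{-\gamma}.\tag{12}$$

The two conditional laws of the query on $U$ are $2^{-|U|}(1\pm h(\boldsymbol\varepsilon)\sigma_U)$. The Hellinger affinity of one observation is therefore $\mathbb E\sqrt{1-h^2}\ge1-\mathbb E[h^2]$. For $P$ observations the affinity $\mathcal A$ is at least $1-P\,\mathbb E[h^2]$. The total variation distance is at most

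$$\sqrt{1-\mathcal A^2}\le\sqrt{2P\,\mathbb E[h^2]}.$$

Success with probability $2/3$ under each list requires a distance of at least $1/3$. With (12), this gives (7). □

## B UNEQUAL AMPLITUDES: PROOF OF COROLLARY 2

Write each amplitude as $a_\ell=|a_\ell|\varepsilon_\ell$. A query is then $\operatorname{sign}\sum_\ell|a_\ell|\boldsymbol x^\ell$, with the $\boldsymbol x^\ell$ drawn independently from the symmetric law (3).

Let $a$ be one amplitude and $\boldsymbol R$ the weighted sum of the other $L-1$ draws. Almost surely, $\operatorname{sign}(|a|x_i+R_i)$ equals $x_i$ if $|R_i|<|a|$, and does not depend on $x_i$ otherwise. The proof of Lemma 1 therefore applies, with

$$\tau_S(\nu)=\mathbb P\big(|R_i|<|a|\text{ for all }i\in S\big).$$

For symmetric $\nu$, the vector $\boldsymbol R$ has the law of $\sum_{\ell<L}a_\ell\boldsymbol x^\ell$. Given the $\boldsymbol x^\ell$, this is a centred Gaussian vector whose coordinates have variance $L-1$. Šidák (1967) proves that every centred Gaussian vector satisfies

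$$\mathbb P\big(|R_i|\le u\text{ for all }i\big)\ge\prod_i\mathbb P(|R_i|\le u).$$

Put $p(u):=\mathbb P(\sqrt{L-1}\,|G|\le u)$ for a standard Gaussian $G$. Šidák's inequality and then Jensen's give

$$\tau_S(\nu)\ge\mathbb E\big[p(|a|)^{|S|}\big]\ge\big(\mathbb E\,p(|a|)\big)^{|S|}=g_L^{|S|}.$$

The last equality holds because the angle of $(a,G)$ is uniform, so that $\mathbb E\,p(|a|)=\frac2\pi\arctan(L-1)^{-1/2}=g_L$.

For $L\ge2$ we have $g_L\le\frac12$ and $Lg_L^2\ge4/\pi^2$. Steps 1 to 3 of Appendix A.2 now apply with $g_L$ in place of $c_L$ and with $t=\frac4{\pi^2}r^2K^{-\gamma'/2}$. The resulting constant is $\pi^4/8<13$. □

## C DISTINCT LABELS: PROOF OF THEOREM 2

Set

$$d:=2\omega+1,\qquad q:=2d+1,\qquad \kappa:=\tfrac13r^q4^{-q},\qquad D:=\sqrt{qK\ln N}.$$

Choose $C$ in (8) large enough that $D+L\le2^{-q-1}K$ and $2^q+L\le K/2$. All constants below depend only on $\omega$ and $r$.

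### C.1 THE TIE IDENTITY WITHOUT REPLACEMENT

Fix a set $S$ of $s$ sites, with $1\le s\le q$. The expectation of $\sigma_S$ depends on the archetypes only through the numbers $k(\boldsymbol v)$ of those equal to $\boldsymbol v\in\{-1,+1\}^S$ on $S$. Call it $F(k)$. Say that $k$ is *balanced* if $|k(\boldsymbol v)-2^{-s}K|\le D$ for all $\boldsymbol v$.

**Lemma 4.** *There is a constant $C_1$ such that, if $k$ and $k'(\boldsymbol v):=k(\boldsymbol v)+v_S$ are both balanced, then $F(k')-F(k)\ge N^{-C_1}$.*

*Proof.* Put $b:=2^{s-1}$. The two lists share $K-b$ vectors, with counts $k_0:=\min(k,k')$. The other $b$ vectors are *special*. They form the half-cube $\{v_S=+1\}$ for $k'$ and the half-cube $\{v_S=-1\}$ for $k$.

*Step 1: counting special constituents.* The probability that exactly $j$ constituents are special is $p_j=\binom bj\binom{K-b}{L-j}/\binom KL$. For $1\le j<\min(b,L)$,

$$\frac{p_{j+1}}{p_j}=\frac{(b-j)(L-j)}{(j+1)(K-b-L+j+1)}\le\frac{bL}K .$$

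Also $p_1\ge\frac{bL}K(1-\frac{bL}K)\ge\frac1{2K}$.

Let $\boldsymbol R^m$ be the sum of noisy copies of $m$ shared vectors drawn without replacement. Let $\boldsymbol Y^{j,\pm}$ be the corresponding sum for $j$ vectors of the half-cube $\{v_S=\pm1\}$, independent of $\boldsymbol R^{L-j}$. Then $F(k')-F(k)=\sum_{j\ge1}p_j\Delta_j$, where

$$\Delta_j:=\mathbb E\prod_{i\in S}\operatorname{sign}(Y_i^{j,+}+R_i^{L-j})-\mathbb E\prod_{i\in S}\operatorname{sign}(Y_i^{j,-}+R_i^{L-j}).$$

*Step 2: only near ties contribute.* Flipping any one coordinate exchanges the two half-cubes. Hence $\boldsymbol Y^{j,+}$ and $\boldsymbol Y^{j,-}$ have the same law on every proper subset of $S$. If $|R_i^{L-j}|>j$ for some $i$, the $i$-th factor does not depend on $\boldsymbol Y$, and the conditional difference vanishes. The case $|R_i^{L-j}|=j$ is excluded by parity. With $\tau:=\mathbb P(\boldsymbol R^{L-1}=0)$, it follows that

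$$\Delta_1=2r^s\tau,\qquad|\Delta_j|\le2\,\mathbb P\big(\|\boldsymbol R^{L-j}\|_\infty\le j-1\big).$$

*Step 3: near ties are comparable to ties.* Obtain $\boldsymbol R^{L-1}$ from $\boldsymbol R^{L-j}$ by $j-1$ further draws. The coordinates of $\boldsymbol R^{L-j}$ have the parity of $j-1$. If they are all at most $j-1$ in modulus, some sequence of $j-1$ sign vectors cancels them exactly.

At every draw, each clean vector has conditional probability at least $(2^{-s}K-D-L)/K\ge2^{-s-1}$. The same holds for each noisy vector, because the noise kernel is doubly stochastic. Thus

$$\mathbb P\big(\|\boldsymbol R^{L-j}\|_\infty\le j-1\big)\le2^{(s+1)(j-1)}\tau .$$

Since $2^{s+1}bL/K=4^sL/K\le r^q/3$, we obtain

$$F(k')-F(k)\ \ge\ 2p_1\tau\Big(r^s-\sum_{j\ge2}(r^q/3)^{j-1}\Big)\ \ge\ \frac{r^q\,\tau}{2K}.\tag{13}$$

*Step 4: ties are not too rare.* Let $m:=L-1$, which is even. Choose nonnegative integers $t(\boldsymbol v)=t(-\boldsymbol v)$ with sum $m$ and $|t(\boldsymbol v)-2^{-s}m|\le1$.

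Suppose the $m$ clean draws have exactly these counts. Then each site receives $m/2$ votes of each sign. It still ties after the noise if two independent $\mathrm{Bin}(m/2,\frac{1-r}2)$ variables agree. By the Cauchy–Schwarz inequality this has probability at least $1/L$, and these events are independent across sites.

With $p:=m/K$, the probability of the counts $t$ is

$$\frac{\prod_{\boldsymbol v}\binom{k_0(\boldsymbol v)}{t(\boldsymbol v)}}{\binom{K-b}{m}}=\frac{\prod_{\boldsymbol v}\mathbb P\big(\mathrm{Bin}(k_0(\boldsymbol v),p)=t(\boldsymbol v)\big)}{\mathbb P\big(\mathrm{Bin}(K-b,p)=m\big)},$$

and the last denominator is at most one. The method of types (Cover & Thomas, 2006, Theorem 11.1.4), followed by the bound of relative entropy by $\chi^2$, gives for $0\le t\le n$

$$\mathbb P\big(\mathrm{Bin}(n,p)=t\big)\ge\frac{e^{-n\,\mathrm{KL}(t/n\,\|\,p)}}{n+1}\ge\frac1{n+1}\exp\Big(-\frac{(t-np)^2}{np(1-p)}\Big).$$

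Take $n=k_0(\boldsymbol v)$ and $t=t(\boldsymbol v)$. Then $|t-np|\le1+mD/K$ and $np(1-p)\ge2^{-s-2}m$, so the fraction in the exponent is at most $2^{q+3}(1+q\ln N)$. There are at most $2^q$ factors, and $L\le K\le N^\omega$. Hence $\tau\ge N^{-O(1)}$, and (13) proves the lemma. □

### C.2 PROOF OF THE THEOREM

*Step 1: two properties of the archetypes.* By Hoeffding's inequality, a given count violates balance with probability at most $2N^{-2q}$. There are at most $q(2N)^q$ counts on sets of at most $q$ sites. So all of them are balanced with probability $1-O(1/N)$.

Likewise, with probability at least $1-1/N$, all pairs $\mu\ne\mu'$ satisfy

$$\frac{|\boldsymbol\xi^\mu\cdot\boldsymbol\xi^{\mu'}|}N\le\sqrt{\frac{(4\omega+2)\ln N}N}.$$

Let $\boldsymbol u_\mu:=(\boldsymbol\xi^\mu)^{\otimes d}$. Their normalised Gram matrix has entries $(\boldsymbol\xi^\mu\cdot\boldsymbol\xi^{\mu'}/N)^d$. In each row, the moduli of the off-diagonal entries sum to $O(N^{-1/2}\ln^{d/2}N)$. For large $N$ the matrix is strictly diagonally dominant, so the $\boldsymbol u_\mu$ are linearly independent. We condition on archetypes with both properties.

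*Step 2: the exact couplings.* Treat all sets $S$ with $1\le|S|\le q$ in order of increasing size. Given the couplings on the proper subsets of $S$, formula (10) shows that the compatible integer counts differ from the true ones by integer multiples of $v_S$. The balanced candidates form an interval on this line, and it contains the truth. By Lemma 4, $F$ increases by at least $N^{-C_1}$ at each step of the interval.

Choose the balanced candidate whose value of $F$ is closest to the empirical mean of $\sigma_S$. With $P\ge N^{2C_1+1}$ queries, all choices are correct except with probability at most $2qN^qe^{-N/8}$. Each value $F(k)$ is computed by summing over the at most $(L+1)^{2^q}$ possible counts of the constituents, given which the sites are independent. This takes polynomially many operations.

*Step 3: from couplings to archetypes.* Since $(\xi_i^\mu)^2=1$, every entry of the matrices

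$$G_{i,\pm}:=\sum_{\mu=1}^K\frac{1\pm\xi_i^\mu}2\,\boldsymbol u_\mu\boldsymbol u_\mu^{\top}$$

is determined by couplings of order at most $2d+1=q$. These matrices are therefore known exactly. The column space $W_{i,\pm}$ of $G_{i,\pm}$ is spanned by the $\boldsymbol u_\mu$ with $\xi_i^\mu=\pm1$. By linear independence, for any signs $x_1,\dots,x_n$,

$$\bigcap_{i\le n}W_{i,x_i}=\operatorname{span}\{\boldsymbol u_\mu:\ \xi_i^\mu=x_i\text{ for all }i\le n\}.$$

So $(x_1,\dots,x_n)$ is a prefix of an archetype exactly when this intersection is nonzero. Starting from the empty prefix, test both extensions of every surviving prefix. At most $K$ prefixes survive at each length, and those of length $N$ are the archetypes. This takes at most $2NK$ rank computations on matrices of polynomial size. Enlarging $C$ completes the proof. □

### C.3 DISTINCT LABELS WITH RANDOM SIGNS

We show that Theorem 1(a) fails if the labels are required to be distinct, even when the random signs are kept.

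Take $L=3$, $r=1$, an even $N\ge4$, $S=\{1,\dots,N\}$ and $b=2^{N-2}$, so that $b\equiv1\pmod 3$. There are $2b$ vectors with first entry $+1$. Let $k_0=2$ on $(2b-2)/3$ of them and $k_0=0$ on the others. Form two lists by adding to $k_0$ either the $b$ vectors with $x_S=+1$ or the $b$ vectors with $x_S=-1$. Both lists have $K=(7b-4)/3$ elements. On every proper subset of sites they agree up to order and signs, so only $\mathbb E[\sigma_S]$ could distinguish them.

If a label repeats in a triple, the majority is one of its constituents up to sign. There are $3K^2-2K$ ordered triples of this kind, and their average of $\sigma_S$ is $J_S$. Hence the expectation $F$ of $\sigma_S$ under distinct signed labels satisfies

$$K(K-1)(K-2)\,F=K^3\,\Gamma_S-(3K^2-2K)\,J_S .\tag{14}$$

For $L=3$ and symmetric $\nu$ we have $\tau_S(\nu)=\sum_{\boldsymbol x}\nu(\boldsymbol x)^2$. Along the segment between the two lists, each of the $2b$ counts moves linearly between $k_0$ and $k_0+1$. Therefore

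$$\int_0^1\tau_S(\nu_t)\,dt=\frac1{2K^2}\sum\Big(k_0^2+k_0+\frac13\Big)=\frac{3K-2}{3K^2}.$$

By Lemma 1, the right-hand side of (14) takes the same value for the two lists. They generate the same law of queries, and no number of observations separates them.
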